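\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\opn}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\D}{\mathcal{D}}

\title{The Exact Cost of Finding Stationary Points\\ in Fixed Dimension and in Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized smoothness conditions were meant to carry the classical $\epsilon^{-2}$ guarantee for finding $\epsilon$-stationary points over to deep learning, but they fail for deep linear networks. We show that the guarantee itself fails. For networks of depth $N$ with a smooth loss, finding an $\epsilon$-stationary point that is no worse than the initial point takes $(\Theta(1)/(N\epsilon^2))^N$ queries. Gradient descent attains this bound, and no randomized method of any order can beat it, even on linear networks of width four. The main step answers a basic question about smooth optimization: for globally Lipschitz gradients, gradient descent is already optimal in dimension eight.
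\end{abstract}

\section{Introduction}\label{sec-intro}

Most analyses in smooth non-convex optimization bound the work needed to reach a point of the following kind.

\begin{definition}[$\epsilon$-Stationary Point]
A point $x$ is $\epsilon$-stationary for a differentiable function $f$ if $\norm{\nabla f(x)}\le\epsilon$.\footnote{Throughout, $\norm{\cdot}$ is the Euclidean or Frobenius norm, and $\opn{\cdot}$ is the operator norm of a matrix or of a higher derivative. The letters $c,C$ denote positive constants whose values may change from line to line.}
\end{definition}

If the gradient is globally Lipschitz continuous, gradient descent finds such a point in $O(\epsilon^{-2})$ steps. Training objectives of deep networks lack this property. This has motivated conditions that let the local Lipschitz constant grow like a power $\rho$ of the gradient norm, and the bound $O(\epsilon^{-2})$ survives for $\rho<2$ \cite{zhang,chen,li}. Patel and Varner \cite{patel} ordered these conditions and proved that none of them holds for a deep linear classifier with four or more layers. More recently, Mu and Klabjan \cite{mu} derived a polynomial condition that feed forward networks do satisfy. It gives $O(\epsilon^{-2N})$ steps of gradient descent at depth $N$. The question behind this line of work is therefore still open: \emph{could a better condition, or a better algorithm, restore an exponent that does not depend on the depth?}

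A negative answer requires a lower bound for all algorithms, and here we meet a second question. A given network has a fixed number of parameters. The lower bound $\Omega(\epsilon^{-2})$ of Carmon, Duchi, Hinder and Sidford \cite{carmon} needs a dimension that grows polynomially with $1/\epsilon$. The low-dimensional examples with this exponent apply to particular methods \cite{cartis} or to deterministic methods without function values \cite{chewi}. Indeed, gradient descent can be beaten on the line \cite{chewi}, in the plane \cite{hollender}, and on the unit cube of any fixed dimension \cite{vavasis,bubeck}. To our knowledge, it was not known whether it is optimal on $\R^d$ for any fixed $d$.

We answer both questions; see Table \ref{table-results}. We define the problem classes and state their complexities (\S\ref{sec-classes}); construct a hard function in dimension eight (\S\ref{sec-function}); prove lower bounds for exact and for noisy derivatives (\S\ref{sec-lower}); and apply the construction to deep networks (\S\ref{sec-networks}).

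\begin{table}[ht]
\centering
\caption{Dependence on $\epsilon$ of the cost of finding an $\epsilon$-stationary point. All of our lower bounds apply to randomized algorithms.}
\label{table-results}
\footnotesize
\begin{tabular}{llll}\toprule
\textbf{Problem} & \textbf{Upper bound} & \textbf{Our lower bound} & \textbf{Size of our example}\\ \midrule
Lipschitz gradient & $\epsilon^{-2}$ & $\epsilon^{-2}$ (Theorem \ref{thm-fixed}) & dimension $8$\\
Lipschitz $p$th derivative & $\epsilon^{-(p+1)/p}$ \cite{birgin} & $\epsilon^{-(p+1)/p}$ (Theorem \ref{thm-fixed}) & dimension $8$\\
Gaussian gradient noise & $\epsilon^{-4}$ \cite{ghadimi} & $\epsilon^{-4}$ (Theorem \ref{thm-noise}) & dimension $O(\log(1/\epsilon))$\\
Depth $N$, smooth loss & $\epsilon^{-2N}$ (\cite{mu}, \S\ref{sec-upper}) & $\epsilon^{-2N}$ (Theorem \ref{thm-deep}) & width $4$\\
Depth $N$, sampled cross-entropy & --- & $\epsilon^{-2N}$ (Theorem \ref{thm-samples}) & $N+1$ parameters\\ \bottomrule
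\end{tabular}
\end{table}

Two ingredients of our argument are classical. Hiding a descending path in a landscape that drains back to its start goes back to Aldous \cite{aldous} and Vavasis \cite{vavasis}, and is also used in \cite{bubeck}. Comparing a run with one that receives censored answers is standard for high-dimensional lower bounds \cite{carmon}. The difficulty in fixed dimension is that a smooth valley must widen as it deepens, and a wide valley can be followed with long steps. Our new ingredient is a recursion that removes this shortcut. The valley repeatedly opens into a large room whose exit is hidden, and the only guide to the exit is a smaller copy of the whole construction.

\section{Problem Classes and Their Complexities}\label{sec-classes}

\begin{definition}[Query Complexity]
A query at $x$ returns $f(x)$ and all derivatives of $f$ that exist at $x$. An algorithm chooses its queries adaptively, possibly at random, and then outputs a point. The complexity of a class is the least $n$ for which some algorithm with at most $n$ queries solves each problem in the class with probability at least $2/3$.
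\end{definition}

\begin{definition}[Globally Smooth Problems]
The class $\mathcal F_p(d,L,\Delta)$ consists of the functions $f:\R^d\to\R$ whose $p$th derivative is $L$-Lipschitz and for which $f(0)-\inf f\le\Delta$. A solution is any $\epsilon$-stationary point.
\end{definition}

\begin{theorem}\label{thm-fixed}
For each integer $p\ge1$ there is $c_p>0$ with the following property. If $d\ge8$ and $\Delta L^{1/p}\epsilon^{-(p+1)/p}\ge1/c_p$, then the complexity of $\mathcal F_p(d,L,\Delta)$ is at least
\[
c_p\,\Delta L^{1/p}\epsilon^{-(p+1)/p}.
\]
\end{theorem}

Up to the constant, this is attained by gradient descent for $p=1$ and by regularized Taylor methods for $p\ge2$ \cite{birgin}.

\begin{definition}[Network Training Problems]\label{def-network}
The class $\mathcal N_N$ consists of the functions
\[
f(W_1,\dots,W_N)=g\bigl(W_N\sigma_{N-1}(W_{N-1}\cdots\sigma_1(W_1Z)\cdots)\bigr),
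\]
with layers of any sizes, each given with an initial point $x^0=(W_1^0,\dots,W_N^0)$, such that:
\begin{enumerate}
\item the matrix of inputs satisfies $\norm Z\le2$;
\item each $\sigma_j$ is $C^2$, acts entrywise, and satisfies $\sigma_j(0)=0$ and $|\sigma_j'|,|\sigma_j''|\le1$;
\item the loss $g$ is a nonnegative $C^2$ function of the matrix of outputs, with $\opn{\nabla^2g}\le1$; and
\item $\opn{W_j^0}\le1$ for all $j$, and $f(x^0)\le1$.
\end{enumerate}
A solution is an $\epsilon$-stationary point $x$ with $f(x)\le f(x^0)$.
\end{definition}

Every descent method meets the requirement $f(x)\le f(x^0)$. Some such requirement is needed, because for $N\ge2$ the zero network is always stationary.

\begin{theorem}\label{thm-deep}
There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $0<\epsilon\le c/\sqrt N$, the complexity of $\mathcal N_N$ lies between
\[
\Bigl(\frac{c}{N\epsilon^2}\Bigr)^{N}\quad\text{and}\quad\Bigl(\frac{C}{N\epsilon^2}\Bigr)^{N}.
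\]
Gradient descent with a constant step size attains the upper bound. The lower bound already holds for the linear networks $f=g(W_N\cdots W_1)$ with $4\times4$ layers, initialized at the identity, and with $g$ infinitely differentiable and valued in $[0,1]$.
\end{theorem}

\begin{remark}
Consider any smoothness condition that these linear networks satisfy with constants depending only on $N$. By Theorem \ref{thm-deep}, no algorithm can be guaranteed to find a solution in $O(\epsilon^{-k})$ queries under that condition if $k<2N$.
\end{remark}

\section{A Hard Function in Dimension Eight}\label{sec-function}

Let $m=d-1\ge7$ and write $x=(t,y)\in\R\times\R^m$. In this section we build a random function $F$ by cutting a valley into the cone
\[
b(t,y)=\sqrt{1+(t-3)^2+\norm y^2}.
\]
The valley follows a path $y=\gamma(t)$ for $t\le T$. We show that (I) the derivatives of $F$ of order two and higher are bounded independently of $T$, and (II) the gradient of $F$ is small only at the end of the valley.

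Fix a smooth nonincreasing $\psi:\R\to[0,1]$ with $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$ and $|\psi'|\le2$. Constants $C_k$ depend only on $k$ and $\psi$.\footnote{They do not depend on $d$. All functions below depend on $y$ through Euclidean distances, and we measure derivatives in operator norm.}

\subsection{The Valley, the Scales and the Rooms}

The cross-section of the valley is given, for $\tau>0$ and $z\in\R^m$, by
\[
V(\tau,z)=2\int_0^\tau\psi(\norm z^2/u)\,du.
\]

\begin{lemma}\label{lem-V}
The function $V$ is smooth, and $0\le V\le2\tau$. Writing $\varrho=\norm z$, we have:
\begin{enumerate}
\item $V=0$ if $\varrho^2\ge2\tau$, and $V=2\tau-c_\psi\varrho^2$ if $\varrho^2\le\tau$, where $c_\psi$ is a constant;
\item $0\le\partial_\tau V\le2$ and $\partial_\varrho V\le-\varrho\,\partial_\tau V$; and
\item for $\tau\ge1$, $\norm{\nabla_zV}\le C\min\{\varrho,\sqrt\tau\}$ and $\opn{\nabla^kV}\le C_k$ for all $k\ge2$.
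\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by a change of variable, with $c_\psi=2\int_0^1(1-\psi(1/u))\,du$. Hence $V=\tau\Psi(\varrho^2/\tau)$ for a smooth $\Psi$ that is affine on $[0,1]$ and zero on $[2,\infty)$. This gives $\norm{\nabla_zV}\le C\varrho$ and $\opn{\partial_\tau^i\nabla_z^kV}\le C_{i+k}\tau^{1-i-k/2}$, which proves part 3.

For part 2, we have $\partial_\tau V=2\psi(\varrho^2/\tau)$. Differentiating $V(\lambda^2\tau,\lambda z)=\lambda^2V(\tau,z)$ at $\lambda=1$ gives
\[
\varrho\,\partial_\varrho V=2V-2\tau\partial_\tau V=-4\int_0^\tau\bigl[\psi(\varrho^2/\tau)-\psi(\varrho^2/u)\bigr]du.
\]
The integrand is nonnegative, and it equals $\psi(\varrho^2/\tau)$ for $u\le\varrho^2/2$. So if $\tau>\varrho^2/2$, then $\varrho\,\partial_\varrho V\le-\varrho^2\partial_\tau V$. Otherwise both derivatives vanish.
\end{proof}

Next we choose the scales. For $\kappa\in[1.22,1.24]$, a large $s_0$, and $j\ge0$, put
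\begin{gather*}
s_{j+1}=s_j^\kappa,\qquad r_j=s_j^{4/5},\qquad w_j=30r_j,\\
B_j=\Bigl\lfloor\frac{s_{j+1}-2w_{j+1}}{s_j+w_{j+1}}\Bigr\rfloor,\qquad
\delta_j=\frac{2\sqrt{s_{j+1}}}{r_j}+\frac{12r_j}{r_{j+1}}.
\end{gather*}
At level $j$, a room will have length $s_j$ and radius of order $r_j$. For our range of $\kappa$,
\[
7\bigl(\tfrac45-\tfrac\kappa2\bigr)-\kappa\ge0.02,\qquad 7\cdot\tfrac45(\kappa-1)-\kappa\ge0.012,\qquad1-\tfrac45\kappa\ge0.008.
\]
Thus $s_{j+1}\delta_j^7\le14^7s_j^{-0.012}$ and $1-Cs_j^{-0.008}\le B_js_j/s_{j+1}\le1$. We can therefore fix an absolute constant $s_0$ such that, for all $\kappa$ and $j$,
\begin{equation}\label{eq-scales}
3w_j\le s_j,\qquad2\delta_j\le e^{-100},\qquad\sum_{i\ge0}s_{i+1}\delta_i^7\le\frac1{100},\qquad\frac{s_j}{2s_0}\le B_0\cdots B_{j-1}\le s_j.
\end{equation}
In particular, $2\sqrt{s_{j+1}}<r_j$ and $12r_j<r_{j+1}$. Note also that $\delta_j$ decreases with $j$.

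Finally, the room of level $j$ is the smooth cutoff
\[
\Phi_j(t,y)=(1-\psi(t))\;\psi\Bigl(\frac{t-s_j}{r_j}+3\Bigr)\;\psi\Bigl(\frac{\norm y}{R_j(t)}\Bigr),\qquad R_j(t)=\frac14\int_0^t\psi\Bigl(\frac u{12r_j}\Bigr)du,
\]
with $\Phi_j=0$ for $t\le1$. The radius $R_j(t)$ starts as $t/4$, grows at speed at most $1/4$, and equals a constant in $[3r_j,6r_j]$ for $t\ge24r_j$. Consequently,
\begin{equation}\label{eq-room}
\begin{gathered}
\operatorname{supp}\Phi_j\subset[1,s_j-r_j]\times\{\norm y\le12r_j\},\qquad\opn{\nabla^k\Phi_j(t,y)}\le C_kR_j(t)^{-k},\\
\Phi_j=1\ \text{ on }\ [w_j,s_j-2r_j]\times\{\norm y\le3r_j\}.
\end{gathered}
\end{equation}

\subsection{The Recursion}

\begin{definition}[Maze]\label{def-maze}
A maze of level $j$ is a random triple $(v,\gamma,U)$ consisting of a key $v\in\R^m$, a path $\gamma:\R\to\R^m$ and a depth $U:(0,\infty)\times\R^m\to\R$. We always write $z=y-\gamma(t)$.

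At level $0$, the key $v$ is uniform in the unit ball, $\gamma(t)=(1-\psi(t/w_0))r_0v$, and $U=V(t,z)$.

At level $j+1$, take $B=B_j$ independent mazes $(v_i,\gamma_i,U_i)$ of level $j$. Set $v=v_B$ and $v_0=0$, and for $1\le i\le B+1$ set
\[
a_i=r_{j+1}v_{i-1},\qquad t_i=w_{j+1}+(i-1)(s_j+w_{j+1}).
\]
For $1\le i\le B$, we call $[t_i,t_i+s_j]$ room $i$ and $[t_i+s_j,t_{i+1}]$ corridor $i$. The path is $0$ before $t_1$, is $r_{j+1}v_B$ after $t_{B+1}$, and in between is
\[
\gamma(t)=\begin{cases}a_i+\gamma_i(t-t_i)&\text{in room }i,\\
\lambda(a_i+r_jv_i)+(1-\lambda)r_{j+1}v_i&\text{in corridor }i,\end{cases}
\qquad\lambda=\psi\Bigl(1+\frac{t-t_i-s_j}{w_{j+1}}\Bigr).
\]
The depth is $U=V(t,z)$ outside the rooms. In room $i$ it is
\begin{equation}\label{eq-recursion}
U=(1-\Phi_j)\,V(t,z)+\Phi_j\,(2t_i+U_i),
\end{equation}
where, here and below, $\Phi_j$ and $U_i$ are evaluated at $(t-t_i,y-a_i)$.
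\end{definition}

The key of each room thus determines both its exit and the position of the next room. At every level the key is uniform in the unit ball. Where $z\ne0$, define the directional derivative
\[
\D=\partial_t+2\langle z/\norm z,\nabla_y\rangle.
\]

\begin{lemma}\label{lem-maze}
In a maze of level $j$, the functions $\gamma$ and $U$ are smooth, and:
\begin{enumerate}
\item $\norm\gamma\le2r_j$, $\norm{\gamma'}\le1$, $\gamma(t)=0$ for $t\le w_j$, and $\gamma(t)=r_jv$ for $t\ge s_j-w_j$;
\item $V(t,z)\le U\le2t$, and $U=V(t,z)$ if $\norm z\le1$ or $t\notin(w_j,s_j-w_j)$;
\item $U=0$ if $\norm y\ge3r_j$ and $t\le s_j$;
\item $\D U\le0$ if $\norm z\ge1$; and
\item $\opn{\nabla^kU}\le C_k$ for $t\ge1$ and $k\ge2$, with $C_k$ independent of $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first treat the function $V(t,y-\gamma(t))$ for a path with $\norm{\gamma'}\le1$. By Lemma \ref{lem-V}, where $\norm z\ge1$,
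\begin{equation}\label{eq-DV}
\D\bigl[V(t,y-\gamma(t))\bigr]\le\partial_\tau V+|\partial_\varrho V|-2|\partial_\varrho V|\le0.
\end{equation}
Outside the rooms of a maze of level $j$, we have $\norm{\gamma^{(k)}}\le C_kr_j^{1-k}$. There, every term in the chain rule for a derivative of order $k\ge2$ is bounded by Lemma \ref{lem-V}. The only term that needs attention is $\langle\nabla_zV,\gamma^{(k)}\rangle$, which is at most $C_k\sqrt{s_j}/r_j\le C_k$ in size. Together with Lemma \ref{lem-V}, this proves the lemma at level $0$. It also proves parts 4 and 5 outside the rooms at every level.

Now assume the lemma at level $j$, and consider level $j+1$. Smoothness and part 1 follow from the definition, since $t_{B+1}\le s_{j+1}-w_{j+1}$ and the speed in a corridor is at most $6r_{j+1}/w_{j+1}$.

In room $i$, the bound $\partial_\tau V\le2$ gives
\[
E:=2t_i+U_i-V(t,z)\ge2t_i+V(t-t_i,z)-V(t,z)\ge0.
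\]
By Lemma \ref{lem-V}, $E=0$ when $\norm z\le1$ and $t-t_i\ge1$. Since $U=V+\Phi_jE$ is a convex combination of two numbers that are at most $2t$, part 2 follows. For $t\le s_{j+1}$, the function $V(t,z)$ vanishes unless $\norm y\le2r_{j+1}+\sqrt{2s_{j+1}}$, and the cutoffs vanish unless $\norm y\le r_{j+1}+12r_j$. This gives part 3.

For part 4, observe that $z$, and hence $\D$, is the same for the maze and for its $i$th submaze. So
\[
\D U=(1-\Phi_j)\D V+\Phi_j\D U_i+E\,\D\Phi_j,
\]
and by \eqref{eq-DV} it suffices to show $\D\Phi_j\le0$ for $\norm z\ge1$. We use the coordinates of the submaze. For $t\le2$, the support of $\Phi_j$ lies in $\{\norm z\le1\}$, so there is nothing to prove. For $t\ge2$, the first two factors of $\Phi_j$ are nonincreasing in $t$, and it remains to consider $\psi(\norm y/R_j)$. If $t\le w_j$, then $z=y$, and
\[
\D\psi(\norm y/R_j)=\frac{\psi'(\norm y/R_j)}{R_j}\Bigl(2-\frac{\norm yR_j'}{R_j}\Bigr)\le0,
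\]
because $\norm y\le2R_j$ wherever $\psi'\ne0$. If $t\ge w_j$, then $R_j$ is constant. In that case $\psi'\ne0$ forces $\norm y\ge3r_j>\norm{\gamma_i}$, so $\langle z,y\rangle>0$, and the derivative is again nonpositive.

For part 5, we split the room. Suppose first that $w_j\le t-t_i\le s_j-2r_j$. Both $V(t,z)$ and $U_i$ vanish for $\norm{y-a_i}\ge3r_j$, and $\Phi_j=1$ for $\norm{y-a_i}\le3r_j$. Hence
\begin{equation}\label{eq-middle}
U=2t_i\Phi_j+U_i\qquad\text{for }w_j\le t-t_i\le s_j-2r_j.
\end{equation}
At each point, at most one of the two summands has a nonzero derivative. The $k$th derivative of the first is at most $C_ks_{j+1}r_j^{-k}\le C_k$. So the bound for $U$ is the \emph{maximum} of a fixed constant and the bound for $U_i$, and it does not grow with the level.

In the rest of the room, $\gamma$ is constant and $U_i=V(t-t_i,z)$. Therefore
\[
E=2\int_{t-t_i}^t\bigl(1-\psi(\norm z^2/u)\bigr)du\le2\norm z^2.
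\]
On the support of $\Phi_j$, with $R=R_j(t-t_i)\ge1/4$, we have $\norm z\le3R$. By Lemma \ref{lem-V}, $|E|\le CR^2$, $\norm{\nabla E}\le CR$ and $\opn{\nabla^kE}\le C_k$ for $k\ge2$. The product rule and \eqref{eq-room} now bound the derivatives of $U=V+\Phi_jE$ by constants that do not depend on $j$.
\end{proof}

\subsection{The Function and Its Stationary Points}

The intervals $[1.22^J,1.24^J]$, $J\in\mathbb N$, cover a half-line. So there is an absolute constant $T_0\ge8s_0$ such that each $T\ge T_0$ equals $s_J$ for some $J$ and some admissible $\kappa$. Take a maze of that level and define
\begin{equation}\label{eq-F}
F(t,y)=b(t,y)-\eta(t)U(t,y),\qquad\eta(t)=(1-\psi(t))\,\psi(t/T),
\end{equation}
where $\eta U=0$ for $t\le1$.

\begin{proposition}\label{prop-F}
The function $F$ is smooth and has the following properties.
\begin{enumerate}
\item[(I)] $F(0)-\inf F\le5T$, $\norm{\nabla F}\le C\sqrt T$, and $\opn{\nabla^kF}\le C_k$ for $k\ge2$. Moreover, $F=b$ for $\norm x\ge3T$.
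\item[(II)] If $\norm{\nabla F(t,y)}\le1/25$, then $t>T$ and $\norm{y-r_Jv}<1$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{(I)} We have $0\le\eta U\le4T$, and $\eta U$ is supported in $[1,2T]\times\{\norm y\le3r_J\}$. The factor $\eta$ varies only on $[1,2]$ and on $[T,2T]$. There $\gamma$ is constant and $U=V(t,z)$, so the bounds on the higher derivatives follow from Lemmas \ref{lem-V} and \ref{lem-maze}. Since $\eta U$ is nonnegative with a bounded Hessian, $\norm{\nabla(\eta U)}^2\le C\eta U\le CT$.

\textbf{(II)} We bound the gradient from below in three regions.

If $t\le2$, then $\eta U=\eta(t)V(t,y)$ is nondecreasing in $t$ and nonincreasing in $\norm y$. Hence $\langle\nabla F,(t-3,y)\rangle\ge(b^2-1)/b$, and so $\norm{\nabla F}\ge\sqrt{b^2-1}/b\ge1/\sqrt2$.

If $2\le t\le T$ and $\norm z<1$, then $F=b-2t+c_\psi\norm z^2$. The derivative of $F$ along $(1,\gamma'(t))$ is at most $\sqrt2-2$, so $\norm{\nabla F}\ge\sqrt2-1$.

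If $t\ge2$ and $\varrho=\norm z\ge1$, then $\eta'\le0$ and $\D U\le0$, so $\D F\ge\D b$. Lemma \ref{lem-maze} gives $\norm{\gamma(t)}\le t/15$. Therefore
\[
\D F\ge\frac{t-3+2\varrho-2t/15}{b}\ge\frac{(t+\varrho)/5}{2(t+\varrho)}=\frac1{10},
\]
and $\norm{\nabla F}\ge1/(10\sqrt5)>1/25$. Only the points with $t>T$ and $\norm z<1$ remain.
\end{proof}

\section{Lower Bounds for Globally Smooth Problems}\label{sec-lower}

By Proposition \ref{prop-F}, a nearly stationary point of $F$ reveals the key. We now show that the key is expensive to find.

\begin{definition}[Key Game]
The game of level $j$ is played against a hidden maze of level $j$. In each round, the player passes, queries $U$ at a point with $1\le t\le s_j$, or guesses a vector $u$. The game ends with a win when a guess satisfies $\norm{u-v}\le\delta_j$. In the \emph{exact} game, a query returns the value and all derivatives of $U$. In the \emph{noisy} game, it returns $\nabla U$ plus an independent centered Gaussian vector, whose covariance is the same at all levels.
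\end{definition}

\begin{lemma}\label{lem-game}
Consider either game, and let $1\le q_0\le2^{m-7}$ be an integer. Suppose that every strategy wins at level $0$ within $q_0$ rounds with probability at most $1/100$. Then every strategy wins at level $J$ within $q_0s_J/(4s_0)$ rounds with probability at most $1/25$.
\end{lemma}
\begin{proof}
Put $q_j=q_0B_0\cdots B_{j-1}$. Let $X$ be the number of rounds before the winning one. Let $\theta_j$ be the infimum of $\E\min\{X,q_j\}/q_j$ over all randomized strategies at level $j$. By hypothesis, $\theta_0\ge0.99$. We will prove
\begin{equation}\label{eq-theta}
\theta_{j+1}\ge\theta_j-q_{j+1}\delta_j^m.
\end{equation}
By \eqref{eq-scales}, $q_{j+1}\delta_j^m\le s_{j+1}\delta_j^7$, so \eqref{eq-theta} gives $\theta_J\ge0.98$. Markov's inequality for $q_J-\min\{X,q_J\}$ then gives $\Pr(X<q_J/2)\le0.04$. Since $q_J\ge q_0s_J/(2s_0)$, the lemma follows.

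\emph{Default answers.} Consider level $j+1$, and fix $i\in\{1,\dots,B\}$. We assign to each move a default answer that uses only submazes $1,\dots,i-1$ and at most one query to $U_i$. Apart from passing, there are five kinds of moves.
\begin{enumerate}
\item[(a)] A query with $t\le t_i+s_j-2r_j$. If $t\le t_i+w_j$, then $U$ is determined by submazes $1,\dots,i-1$. Otherwise, by \eqref{eq-middle}, $U$ is a known function plus $U_i$. The default is the true answer.
\item[(b)] A query in the rest of room $i$. The default is the answer for $2t_i\Phi_j$. It is correct unless $\norm{y-a_i-r_jv_i}\le2\sqrt{s_{j+1}}$.
\item[(c)] A query in room $l+1$, where $l\ge i$. The default is the answer for the zero function. It is correct unless $\norm{y-r_{j+1}v_l}\le12r_j$.
\item[(d)] A query in the interior of corridor $l\ge i$, or with $t\ge t_{B+1}$, in which case we put $l=B$ and $\lambda=0$. The default is the answer for the zero function. It is correct unless
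\[
\norm{y-\lambda a_l-(\lambda r_j+(1-\lambda)r_{j+1})v_l}\le2\sqrt{s_{j+1}}.
\]
\item[(e)] A guess $u$. The default is that the guess fails. This is correct unless $\norm{u-v_B}\le\delta_{j+1}$.
\end{enumerate}
In each of (b)--(e), the default can be wrong only if $\norm{u'-v_l}\le\delta_j$. Here the index $l\ge i$ is determined by the move, and the vector $u'$ is determined by the move and $v_{l-1}$. We call such a move a \emph{probe} of $v_l$, and we call it \emph{successful} if $\norm{u'-v_l}\le\delta_j$.

\emph{A censored run.} Take a strategy for level $j+1$, extended arbitrarily to all sequences of answers. We run it in phases $i=1,\dots,B$, giving the default answers for $i$ during phase $i$. The phase ends as soon as $q_j$ of its moves have been answered, or the pending move is a successful probe of $v_i$. In the second case the move is not answered, and it becomes the first move of the next phase. Let $X_i\le q_j$ be the number of moves answered in phase $i$.

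Condition on submazes $1,\dots,i-1$ and on the earlier phases, all of which are independent of submaze $i$. Then phase $i$ is a strategy for the game of level $j$ against submaze $i$. Moves of kind (a) are queries or passes, probes of $v_i$ are guesses, and probes of later keys are passes. Hence $\E X_i\ge\theta_jq_j$.

The moves of phase $i$ are independent of the submazes after $i$. If one of them probes $v_l$ with $l>i$, then $v_l$ is still uniform given that move and $v_{l-1}$. The probe therefore succeeds with probability at most $\delta_j^m$. At most $Bq_j=q_{j+1}$ moves are answered in all. So, with probability at least $1-q_{j+1}\delta_j^m$, every answer given is correct.

On this event, the true run with the same random choices and the same noise makes the same moves, and $X\ge\sum_iX_i$. Since $\sum_iX_i\le q_{j+1}$,
\[
\E\min\{X,q_{j+1}\}\ge B\theta_jq_j-q_{j+1}\cdot q_{j+1}\delta_j^m.
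\]
This is \eqref{eq-theta}.
\end{proof}

\subsection{Exact Derivatives}

\begin{proposition}\label{prop-hard}
Let $d\ge8$, $T\ge T_0$ and $c_0=1/(8s_0)$. An algorithm that makes at most $c_0T$ queries to the random function $F$ outputs a point with $\norm{\nabla F}\le1/25$ with probability at most $1/25$.
\end{proposition}
\begin{proof}
We turn the algorithm into a strategy for the exact game, using one round per query. For $t\le2$, the function $F$ is known. For $2<t\le T$, we have $F=b-U$, and we query $U$. For $t>T$, we guess $y/r_J$. If this guess fails, then $\norm{y-r_Jv}>2\sqrt T$, so $F=b$ near $(t,y)$. When the algorithm outputs $(t,y)$, we guess $y/r_J$ once more. By Proposition \ref{prop-F}, a successful algorithm yields a win within $c_0T+1\le T/(4s_0)$ rounds. Finally, Lemma \ref{lem-game} applies with $q_0=1$, because a guess in the first round wins with probability at most $\delta_0^m$.
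\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-fixed}]
Let $\lambda=(25\epsilon C_{p+1}/L)^{1/p}$ and $T=\Delta/(125\epsilon\lambda)$. Then $T$ is a constant multiple of $\Delta L^{1/p}\epsilon^{-(p+1)/p}$, and $T\ge T_0$ if $c_p$ is small. By Proposition \ref{prop-F}, the function
\begin{equation}\label{eq-rescale}
f(x)=25\epsilon\lambda\,F(x/\lambda)
\end{equation}
always lies in $\mathcal F_p(d,L,\Delta)$. A point $x$ is $\epsilon$-stationary for $f$ exactly when $\norm{\nabla F(x/\lambda)}\le1/25$. An algorithm that succeeds with probability $2/3$ on every member of the class also does so on this random member. By Proposition \ref{prop-hard}, it needs more than $c_0T$ queries.
\end{proof}

\begin{remark}
The valley of $f$ has length of order $\Delta/\epsilon$. This is why there is no conflict with the faster algorithms for the unit cube \cite{vavasis,bubeck}.
\end{remark}

\subsection{Noisy Gradients}

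Stochastic gradient descent needs $O(\epsilon^{-4})$ queries \cite{ghadimi}. Arjevani et al.\ \cite{arjevani} proved a matching lower bound, using specially designed noise in a dimension polynomial in $1/\epsilon$. Our construction gives the same bound for isotropic Gaussian noise in logarithmic dimension.

\begin{theorem}\label{thm-noise}
Suppose that a query returns only $\nabla f(x)$ plus an independent $N(0,\varsigma^2I/d)$ vector. There is an absolute $c>0$ with the following property. If $L\Delta/\epsilon^2\ge1/c$, $\varsigma/\epsilon\ge1/c$ and $d\ge8+2\log_2(\varsigma/\epsilon)$, then the complexity of $\mathcal F_1(d,L,\Delta)$ is at least $cL\Delta\varsigma^2/\epsilon^4$.
\end{theorem}
\begin{proof}
Use \eqref{eq-rescale} with $p=1$, so that $\nabla F$ is observed with noise level $\bar\varsigma=\varsigma/(25\epsilon)$. At level $0$, we have $\norm{\nabla U}\le K$ for $1\le t\le s_0$, where $K\ge1$ is an absolute constant. Put $q_0=\lfloor\bar\varsigma^2/K^2\rfloor$, so that $1\le q_0\le2^{m-7}$.

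Run a strategy for $q_0$ rounds at level $0$, reporting every guess as a failure. Let $P$ be the joint law of the key and the transcript. Let $Q$ be the corresponding law when all queries return pure noise. By the chain rule for relative entropy, $\mathrm{KL}(P\Vert Q)\le q_0K^2d/(2\bar\varsigma^2)\le d/2$. Let $\mathcal W$ be the event that some guess is within $\delta_0$ of the key. Under $Q$ the key is independent of the transcript, so $Q(\mathcal W)\le q_0\delta_0^m\le e^{-100m}$. The data processing inequality gives
\[
P(\mathcal W)\le\frac{\mathrm{KL}(P\Vert Q)+\log2}{\log(1/Q(\mathcal W))}\le\frac1{100}.
\]
Hence Lemma \ref{lem-game} applies to the noisy game. The reduction in Proposition \ref{prop-hard} is unchanged, and it shows that more than $c_0q_0T$ queries are needed.
\end{proof}

\section{The Cost of Depth in Neural Networks}\label{sec-networks}

We first prove the lower bound of Theorem \ref{thm-deep}, and then the upper bound. We finish by showing that the exponent $2N$ also arises for the cross-entropy loss when the data are sampled.

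\subsection{A Linear Network of Width Four}

The plan is to force the product $W=W_N\cdots W_1$ to grow to a size $M$ of order $\epsilon^{-N}$. At that size, stationarity of $f$ to accuracy $\epsilon$ should require stationarity of $g$ to accuracy $1/M$. The obstacle is that an algorithm may shrink $\nabla f$ by choosing a very unbalanced factorization of $W$. An orthogonally invariant loss prevents this.

\begin{lemma}\label{lem-gauge}
Let $g:\R^{4\times4}\to\R$ be differentiable, with $g(OW)=g(W)$ for all orthogonal $O$. Let $f=g(W_N\cdots W_1)$. If the singular values of $W=W_N\cdots W_1$ lie in $[\mu/2,3\mu/2]$ for some $\mu>0$, then
\[
\norm{\nabla f(W_1,\dots,W_N)}\ge\tfrac16\sqrt N\,\mu^{1-1/N}\norm{\nabla g(W)}.
\]
\end{lemma}
\begin{proof}
Let $G=\nabla g(W)$. The gradient of $f$ with respect to $W_j$ is
\[
G_j=(W_N\cdots W_{j+1})^\intercal G\,(W_{j-1}\cdots W_1)^\intercal.
\]
Multiplying these gives $G_N\cdots G_1W^\intercal=(GW^\intercal)^N$. By invariance, $\langle G,AW\rangle=0$ for every antisymmetric $A$, so $GW^\intercal$ is symmetric. Hence
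\[
\frac{3\mu}2\prod_{j=1}^N\norm{G_j}\ge\opn{(GW^\intercal)^N}=\opn{GW^\intercal}^N\ge\Bigl(\frac{\mu\norm G}4\Bigr)^N.
\]
Now use $\norm{\nabla f}^2=\sum_j\norm{G_j}^2\ge N\prod_j\norm{G_j}^{2/N}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-deep}]
Take $Z=I$ and identity activations. For $W\in\R^{4\times4}$, write
\[
(W^\intercal W)^{1/2}=\mu I+S,\qquad\operatorname{tr}S=0.
\]
We identify the symmetric matrices of trace zero isometrically with $\R^9$. Let $F$ be the function \eqref{eq-F} with $d=9$ and $T=M^2\ge T_0$, where $M$ is chosen below.

\emph{The loss.} Put
\[
\phi(\mu)=e^{-(\mu/M)^{1/N}},\qquad H(S)=\frac{F(MS)-F(0)}{M^2},\qquad\zeta=4\mu-2\sqrt{1+16\norm S^2}.
\]
On $\{\zeta\ge0\}$, define
\[
h(\mu,S)=\phi(\mu)-\phi(1)+H(S)+10\psi(\zeta).
\]
On this set, $\mu\ge1/2$ and $\norm S\le\mu/2$, so the singular values of $W$ lie in $[\mu/2,3\mu/2]$. By Proposition \ref{prop-F}, the first two derivatives of $h$ are bounded there by an absolute constant. The same is true of $W\mapsto(W^\intercal W)^{1/2}$, because this map is smooth on invertible matrices and positively homogeneous of degree one. Moreover, $h(1,0)=0$, $h\ge-6$ everywhere, and $h\ge4$ where $0\le\zeta\le1$.

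Let $\vartheta(a)=\int_0^a\psi$, which equals $a$ for $a\le1$ and is constant for $a\ge2$. Set
\[
g(W)=\begin{cases}c_1\bigl(6+\vartheta(h(\mu,S))\bigr)&\zeta>0,\\ c_1\bigl(6+\vartheta(2)\bigr)&\zeta\le0.\end{cases}
\]
This function is constant on $\{\zeta\le1\}$, so it is smooth. It is orthogonally invariant. For a small absolute $c_1$, we have $0\le g\le1$ and $\opn{\nabla^2g}\le1$. Thus $f=g(W_N\cdots W_1)$, initialized at the identity, lies in $\mathcal N_N$. Each query to $f$ can be answered with at most one query to $F$.

\emph{The solutions.} Suppose $f(x)\le f(x^0)$. Then $\zeta>0$ and $h\le0$, so $g=c_1(6+h)$ near $W$. Varying the symmetric factor in the polar decomposition of $W$ gives
\[
\norm{\nabla g(W)}\ge c_1\max\{|\partial_\mu h|/2,\ \norm{\nabla_Sh}\}.
\]
Suppose also that $\norm{\nabla F(MS)}>1/25$. There are three cases.
\begin{enumerate}
\item If $\mu\le7M$, then $\partial_\mu h\le\phi'(\mu)\le-e^{-7}N^{-1}M^{-1/N}\mu^{1/N-1}$.
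\item If $\mu>7M$ and $\norm S<3M$, then $\zeta>2$. So $\norm{\nabla_Sh}=\norm{\nabla F(MS)}/M>1/(25M)$.
\item If $\mu>7M$ and $\norm S\ge3M$, then $\nabla F(MS)=\nabla b(MS)$, whose radial component is at least $1/2$. Since $\psi(\zeta)$ is nondecreasing in $\norm S$, we get $\norm{\nabla_Sh}\ge1/(2M)$.
\end{enumerate}
In every case, Lemma \ref{lem-gauge} gives $\norm{\nabla f(x)}\ge c_2M^{-1/N}/\sqrt N$ for an absolute $c_2>0$.

Choose $M=(c_2/(2\sqrt N\epsilon))^N$. Then $M^2\ge T_0$ once $\sqrt N\epsilon$ is below an absolute constant, and the preceding bound reads $\norm{\nabla f(x)}\ge2\epsilon$. Hence every solution satisfies $\norm{\nabla F(MS)}\le1/25$. By Proposition \ref{prop-hard}, the complexity exceeds $c_0M^2\ge(c_0c_2^2/(4N\epsilon^2))^N$.
\end{proof}

\begin{remark}
Wider hidden layers do not help, since Lemma \ref{lem-gauge} does not use their sizes. Trainable biases do not help either. They cancel if we take $Z=[\,I\ \ {-I}\,]/2$ and apply $g$ to the difference of the two blocks of outputs.
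\end{remark}

\subsection{Gradient Descent Attains the Bound}\label{sec-upper}

The exponent $2N$ for gradient descent is due to Mu and Klabjan \cite{mu}. We give a short proof for Definition \ref{def-network} that also tracks the dependence on $N$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-deep}]
Assume $\sqrt N\epsilon\le1$, and consider the ball $\norm{x-x^0}\le3/\epsilon$. Put $\omega_j=1+\norm{W_j-W_j^0}$, so that $\omega_j\ge\max\{1,\opn{W_j}\}$. By the arithmetic--geometric mean and Cauchy--Schwarz inequalities, the product of any $N-1$ of the $\omega_j$ is at most $\Omega=(6/(\sqrt N\epsilon))^{N-1}$.

Let $X_0=Z$, $Y_j=W_jX_{j-1}$ and $X_j=\sigma_j(Y_j)$. Let primes denote derivatives along a unit direction in parameter space. Then $\norm{X_j}\le2\omega_1\cdots\omega_j$, and
\begin{align*}
\norm{Y_j'}&\le\norm{X_{j-1}}+\omega_j\norm{X_{j-1}'},&\norm{X_j'}&\le\norm{Y_j'},\\
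\norm{Y_j''}&\le2\norm{X_{j-1}'}+\omega_j\norm{X_{j-1}''},&\norm{X_j''}&\le\norm{Y_j''}+\norm{Y_j'}^2.
\end{align*}
The first line gives $\omega_N\cdots\omega_{j+1}\norm{Y_j'}\le2N\Omega$ for all $j$. The second then gives $\norm{Y_N''}\le8N^3\Omega^2$.

At a point $x$ with $f(x)\le1$, we have $\norm{\nabla g}^2\le2g\le2$. Expanding $g$ around $Y_N(x)$ shows that, if $x$ and $x+e$ lie in the ball,
\[
f(x+e)\le f(x)+\langle\nabla f(x),e\rangle+\tfrac L2\norm e^2,\qquad L=16N^3\Omega^2.
\]
Use the step $e=-\nabla f(x)/L$, whose length is at most $1$. While $\norm{\nabla f(x)}>\epsilon$, this step lowers $f$ by at least $\norm{\nabla f(x)}^2/(2L)\ge\epsilon\norm e/2$. The total decrease is at most $1$. By induction, the iterates stay within $2/\epsilon$ of $x^0$, so every step lies in the ball. A solution is therefore reached after at most $2L/\epsilon^2\le(C/(N\epsilon^2))^N$ steps.
\end{proof}

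\subsection{The Cross-Entropy Loss with Sampled Data}

The loss in our lower bound is non-convex and depends jointly on the outputs for four inputs. When the algorithm sees only samples, the ordinary cross-entropy loss is enough to force the exponent $2N$.

Take a chain of scalar linear layers as in \cite{patel}, and end it with one softplus unit and two sigmoid outputs. With an input $z\in[0,1]$, labels $y_1,y_2\in\{\pm1\}$ and $\ell(a)=\log(1+e^{-a})$, the risk is
\[
f(x_1,\dots,x_{N-1},\alpha,\beta)=\underbrace{\E\,\ell(y_1\alpha h)}_{f_1}+\underbrace{\E\,\ell(y_2\beta h)}_{f_2},\qquad h=\log(1+e^{Az}),\quad A=x_1\cdots x_{N-1}.
\]
The initial point is $x^0=(1,\dots,1,3,0)$.

\begin{theorem}\label{thm-samples}
For each $N\ge2$ there is $c_N>0$ such that the following holds for $\epsilon\le c_N$. Suppose an algorithm sees $n$ independent samples $(z,y_1,y_2)$. Suppose that, for every data distribution, it outputs an $\epsilon$-stationary point $x$ with $f(x)\le f(x^0)$ with probability at least $2/3$. Then $n\ge c_N\epsilon^{-2N}$.
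\end{theorem}
\begin{proof}
We use Le Cam's two-point method. Let $R\ge2$ and $0<\xi\le\epsilon$ be chosen below.
\begin{itemize}
\item With probability $1/2$, let $z=0$, and let $y_1=1$ with conditional probability $8/9$.
\item With probability $1/4$, let $z=1$ and $y_1=1$.
\item With probability $1/4$, let $z=u^{1-N}$ with $u$ uniform on $[1,R]$, and let $y_1=1$.
\end{itemize}
The label $y_2$ is independent of $(z,y_1)$. Its mean is $+\xi$ under one distribution and $-\xi$ under the other. Let $x$ be a solution for either distribution.

\emph{The sublevel set.} We have $f_2\ge\log2-\xi^2$ everywhere, and $f_2(x^0)=\log2$. Let $\mathcal H$ denote the binary entropy. For small $\epsilon$,
\[
f_1(x)\le f_1(x^0)+\xi^2\le\tfrac12\mathcal H(\tfrac19)+\tfrac14\log\bigl(1+(1+e)^{-3}\bigr)+\tfrac14\log\tfrac98+\xi^2<0.21.
\]
The contribution of $z=0$ to $f_1$ exceeds $0.34$ for $\alpha\le0$, and it diverges as $\alpha\to\infty$. Hence $c\le\alpha\le C$. Since $h\le\log2+\max\{A,0\}$, comparison with a constant predictor gives $f_1(x)\ge\mathcal H(1/18)-C\max\{A,0\}$. As $\mathcal H(1/18)>0.214$, we obtain $A\ge c$.

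\emph{The product $A$ is large.} We have
\begin{equation}\label{eq-beta}
2\,\partial_\beta f=\E[h\tanh(\beta h/2)]-\E[y_2]\,\E h.
\end{equation}
Let $h_1=\log(1+e^A)\ge\max\{A,\log2\}$. This is the largest value of $h$, and it has probability $1/4$. So \eqref{eq-beta} gives $\frac14h_1|\tanh(\beta h_1/2)|\le2\epsilon+\xi h_1$. It follows that $|\beta|h_1\le C\epsilon$, and hence $|A\,\partial_Af_2|\le C\epsilon^2$.

Let $r=\max\{1,A^{1/(N-1)}\}$. Choosing $j$ with $|x_j|\le r$ gives $|A\,\partial_Af|=|x_j\partial_{x_j}f|\le r\epsilon$. Suppose that $r\le R/2$. Every sample contributes a nonnegative amount to $-A\,\partial_Af_1$. The samples with $u\in[r,2r]$ have probability at least $r/(4R)$ and satisfy $c2^{1-N}\le Az\le1$. Thus $-A\,\partial_Af_1\ge c'r/R$, where $c'>0$ depends only on $N$. With $R=c'/(3\epsilon)$, we get $3r\epsilon\le r\epsilon+C\epsilon^2$, which is false for small $\epsilon$. Therefore $A>(R/2)^{N-1}$.

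\emph{The test.} Choose $\xi=9\epsilon(2/R)^{N-1}$, which is of order $\epsilon^N$ and is at most $\epsilon$ for small $\epsilon$. Then $\xi\,\E h\ge\xi A/4>2\epsilon$. By \eqref{eq-beta}, $\beta$ has the sign of $\E y_2$. So the algorithm distinguishes the two distributions with probability at least $2/3$. Their relative entropy is at most $C\xi^2$ per sample, and Pinsker's inequality gives $n\ge c/\xi^2$.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

We have determined the cost of finding stationary points for globally smooth functions in every dimension from eight on, and for networks with a smooth loss at every depth. For Lipschitz gradients and for networks, gradient descent is optimal in the worst case, and depth $N$ multiplies the exponent of $1/\epsilon$ by $N$. The failure of generalized smoothness found in \cite{patel} therefore cannot be repaired by another condition that holds uniformly over these networks. A guarantee with a smaller exponent must use more information about the loss, the data or the initialization, or it must measure progress differently.

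We have not optimized the constants, which are extremely small in the lower bounds. We also leave open the dimensions three through seven, and the exact-gradient complexity of networks with a fixed convex loss.

\begin{thebibliography}{99}

\bibitem{zhang} J.~Zhang, T.~He, S.~Sra, A.~Jadbabaie: Why gradient clipping accelerates training: a theoretical justification for adaptivity. International Conference on Learning Representations (2020).

\bibitem{chen} Z.~Chen, Y.~Zhou, Y.~Liang, Z.~Lu: Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. International Conference on Machine Learning, 5396--5427 (2023).

\bibitem{li} H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin, A.~Jadbabaie: Convex and non-convex optimization under generalized smoothness. Advances in Neural Information Processing Systems 36 (2023).

\bibitem{patel} V.~Patel, C.~Varner: Recent advances in non-convex smoothness conditions and applicability to deep linear neural networks. arXiv preprint (September 2024).

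\bibitem{mu} S.~Mu, D.~Klabjan: Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479 (2026).

\bibitem{carmon} Y.~Carmon, J.~C.~Duchi, O.~Hinder, A.~Sidford: Lower bounds for finding stationary points I. Mathematical Programming 184, 71--120 (2020).

\bibitem{cartis} C.~Cartis, N.~I.~M.~Gould, Ph.~L.~Toint: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM Journal on Optimization 20, 2833--2852 (2010).

\bibitem{chewi} S.~Chewi, S.~Bubeck, A.~Salim: On the complexity of finding stationary points of smooth functions in one dimension. Algorithmic Learning Theory (2023).

\bibitem{hollender} A.~Hollender, M.~Zampetakis: The computational complexity of finding stationary points in non-convex optimization. Conference on Learning Theory (2023).

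\bibitem{vavasis} S.~A.~Vavasis: Black-box complexity of local minimization. SIAM Journal on Optimization 3, 60--80 (1993).

\bibitem{bubeck} S.~Bubeck, D.~Mikulincer: How to trap a gradient flow. Conference on Learning Theory (2020).

\bibitem{birgin} E.~G.~Birgin, J.~L.~Gardenghi, J.~M.~Mart\'inez, S.~A.~Santos, Ph.~L.~Toint: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Mathematical Programming 163, 359--368 (2017).

\bibitem{ghadimi} S.~Ghadimi, G.~Lan: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization 23, 2341--2368 (2013).

\bibitem{aldous} D.~Aldous: Minimization algorithms and random walk on the $d$-cube. Annals of Probability 11, 403--413 (1983).

\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C.~Duchi, D.~J.~Foster, N.~Srebro, B.~Woodworth: Lower bounds for non-convex stochastic optimization. Mathematical Programming 199, 165--214 (2023).

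\end{thebibliography}

\end{document}
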